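# A Sharp Sensitivity Analysis for Weighted Causal Decompositions

Claude

*Autonomous unpublished manuscript*

## Abstract

Causal decompositions ask how much of a disparity would remain if one group received an exposure in the way another group does. Shen, Visoki, Barzilay and Pimentel bound the error that unmeasured confounding induces in the decomposition weights, and prove that a percentile bootstrap interval is valid when the propensity scores are logistic. We determine the identified set of their model. It is governed by two conditional transfer constraints, and it can be shorter, by an arbitrarily large factor, than both their bounds and the bounds from quantile balancing. We then construct a percentile bootstrap interval that, under their regularity conditions, is uniformly valid and converges to the identified set for continuous, discrete and mixed outcomes. Validity extends beyond logistic models under a product-rate condition. For bounded outcomes, further uniqueness and rate conditions make each confidence limit asymptotically exact and optimal. For binary outcomes the bounds have a closed form and strictly improve the earlier ones in every nondegenerate case.

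## 1 Introduction

Group differences in health often coincide with group differences in a modifiable exposure. Sexual minority youth, for example, report more suicidal ideation than their peers, and one may ask how much of the gap would close if they received the same parental support. Causal decomposition analysis [1] addresses such questions through a counterfactual mean $\mu_{R_0}$, which splits the difference between the group means $\mu_1$ and $\mu_0$:

$$\mu_1-\mu_0=\underbrace{\mu_1-\mu_{R_0}}_{\text{disparity reduction}}+\underbrace{\mu_{R_0}-\mu_0}_{\text{residual disparity}}.$$

Because the exposure is not randomized, both terms are vulnerable to unmeasured confounding. Shen et al. (2025) [2] propose a marginal sensitivity model (MSM) in which the ideal and observed weights differ by a factor of at most $\Lambda$. Their Theorem 1 shows that a percentile bootstrap interval has asymptotic coverage at least $1-\alpha$. They note that the interval is conservative and leave its sharpening open.

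**Methodological contributions.** We find the identified set of this model (Theorem 1). Our main result (Theorem 2) gives a percentile bootstrap interval that keeps the coverage guarantee of [2], makes it uniform, and shrinks to the identified set. It needs no outcome model, density or margin condition, and its coverage survives suitable nonparametric estimation of the propensity scores. Theorem 3 gives conditions under which the remaining $n^{-1/2}$ term is also optimal.

**Substantive contributions.** For binary outcomes such as suicidal ideation we obtain explicit bounds (Corollary 1). At the point estimates published in [2], eliminating the residual disparity requires $\Lambda\ge2.05$, compared with the reported $1.68$.

Section 2 gives notation and related work. Section 3 presents the theorems, Section 4 treats binary outcomes, and Section 5 concludes. All proofs are in the Appendix.

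## 2 Background

### 2.1 Setup and notation

We observe independent copies of $O=(G,X,Z,Y)\sim P$, with binary group $G$, binary exposure $Z$, real outcome $Y$, and covariates $X=(X^A,X^N)\in\mathbb R^d$. The intervention may use the allowable covariates $X^A$, possibly all of $X$. Write $X_1=X$ and $X_0=X^A$, and let $P_g$ and $E_g$ condition on $G=g$. We call the units with $Z=z$ *arm* $z$. The group propensity scores and the observed weight are

$$e_g=P_g(Z=1\mid X_g),\qquad w=\frac{e_0}{e_1}Z+\frac{1-e_0}{1-e_1}(1-Z).$$

Note that $E_1[w\mid X]=1$.

**Assumption 1 (Overlap and integrability).** Both groups have positive probability and $0<e_g<1$. The law of $X^A$ under $P_1$ is absolutely continuous with respect to its law under $P_0$. Both $E_1Y^2$ and $E_1[1/\{e_1(1-e_1)\}]$ are finite.

### 2.2 Unmeasured confounding and sensitivity analysis

Let $Y=Y(Z)$, and let $U$ be an unmeasured confounder with $Y(z)\perp Z\mid G=1,X,U$. We allow $U$ to be a vector, since a vector can be coded as a scalar. Define the ideal scores $e_g^*=P_g(Z=1\mid X_g,U)\in(0,1)$. So that $e_0^*$ is defined in group 1, the law of $(X^A,U)$ in that group must be absolutely continuous with respect to its law in group 0. The ideal weight $w^*$ is $w$ with $e_g^*$ in place of $e_g$, and

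$$\mu_{R_0}=E_1[e_0^*Y(1)+(1-e_0^*)Y(0)]=E_1[w^*Y].$$

For fixed $\Lambda\ge1$, the MSM of [2] requires

$$\Lambda^{-1}\le w^*/w\le\Lambda\qquad P_1\text{-almost surely}.\tag{1}$$

The *identified set* consists of the values of $\mu_{R_0}$ over all such joint laws with observed distribution $P$.

### 2.3 Related literature

**Causal decomposition analysis.** Jackson (2021) [1] introduced the weighting approach with allowable covariates, and Jackson et al. (2026) [3] give multiply robust estimators under ignorability. Park et al. (2023) [4] develop a regression-based sensitivity analysis. To our knowledge, the bounds of [2] are the only ones available for model (1).

**Sensitivity analysis.** Zhao et al. (2019) [5] brought the percentile bootstrap to the MSM of Tan (2006) [6]. Dorn and Guo (2023) [7] obtained sharp bounds in that model by quantile balancing, and Dorn, Guo and Kallus [8] added doubly valid and efficient inference. Masten et al. (2025) [9] give sharp bounds on the value of a policy that uses only observed covariates. Levis et al. (2024) [10] study policies that use the natural value of treatment, and Shen, Bacak and Kennedy (2026) [11] study incremental interventions. Model (1) differs from these settings because the policy $e_0^*$ and the assignment mechanism $e_1^*$ are separate unknown functions of $U$, and only their ratios are bounded.

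We borrow several ideas. Comparing a bootstrapped bound with a smooth statistic below it comes from [5]. Using weak duality to protect against poorly fitted nuisance functions comes from [7, 8] and from Ji et al. [12]. Product remainders and envelope arguments for efficiency are used in, for example, [8, 13]. The transfer constraints, the confounder that realizes them, and the convex score of Section 3.2 appear to be new.

## 3 Sensitivity model

### 3.1 Parameter identification under the MSM

At any value of $(X,U)$, the intervention adds to one arm exactly the probability that it removes from the other. Weight can therefore move between arms, but not within an arm. To express this, define

$$D_z(v)=1\{Z=z\}(v-1)_+-1\{Z\ne z\}(1-v)_+ .$$

Let $\mathcal W$ be the set of weights $W$, possibly randomized given $O$, that satisfy $w/\Lambda\le W\le\Lambda w$ and the *transfer constraints*

$$E_1[D_0(W)\mid X]=E_1[D_1(W)\mid X]=0.\tag{2}$$

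For a pair $q=(q_0,q_1)$ of bounded functions of $X$, put

$$f_q(v)=vY-q_0D_0(v)-q_1D_1(v),\qquad \phi_q(t)=\max_{t/\Lambda\le v\le\Lambda t}f_q(v),\qquad R(q)=E_1\phi_q(w).$$

**Theorem 1 (Identified set).** *Under Assumption 1, the identified set is an interval with upper endpoint*

$$\psi^+=\max_{W\in\mathcal W}E_1[WY]=\inf_qR(q).\tag{3}$$

*Its lower endpoint $\psi^-$ is the negative of (3) computed for the outcome $-Y$.*

The proof, in Section A.1, builds a confounder by pairing upweighted units of one arm with downweighted units of the other. The endpoints themselves need not belong to the set.

### 3.2 Constructing bootstrap confidence intervals

By (3), every $q$ gives an upper bound. The obstacle to bootstrapping this bound is that $\phi_q(t)$ has both convex and concave kinks in the estimated weight $t$. Let

$$\rho(s)=\max(\Lambda s,s/\Lambda),\qquad k(c,t)=c+t\rho(Y-c).$$

Section A.2 shows that

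$$\phi_q(t)=\begin{cases}\max_{c\in\{q_0,q_1\}}k(c,t),&q_Z\le q_{1-Z},\\[2pt] \min_{c\in[q_{1-Z},\,q_Z]}k(c,t),&q_Z>q_{1-Z}.\end{cases}\tag{4}$$

In the second case, a minimizing *cutoff* $c$ is $q_Z$ if $t>\Lambda$, is $q_{1-Z}$ if $t<1/\Lambda$, and is the median of $(q_0,q_1,Y)$ otherwise. We remove the concave kinks by fixing this cutoff in advance.

Split the data into a main sample of size $n$ and a training sample of size $m=\lceil n/\log n\rceil$. Set $K_n=\log n$ and $\delta_n=1/(\sqrt n\log n)$.

1. From the training sample, by any method, obtain a pair $\hat q$, a pilot weight $\tilde w(X,Z)>0$, augmentation functions $a_g(X_g)$ and offsets $o_g(X_g)$. We require $|\hat q_z|,|a_g|\le K_n$. The choice $a_g=o_g=0$ is allowed.

2. Let $\bar\phi(t)=\phi_{\hat q}(t)$ when $\hat q_Z\le\hat q_{1-Z}$. Otherwise let $\bar\phi(t)=k(\tilde c,t)$, where $\tilde c$ is the minimizing cutoff at $t=\tilde w$. Then $\bar\phi$ is convex, $\bar\phi\ge\phi_{\hat q}$, and the two agree at $\tilde w$.

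3. On the main sample, fit the working models $e_g(\beta)=\operatorname{expit}(o_g+\beta_g'X_g)$ by maximum likelihood. With $w(\beta)$ the corresponding weight and $\mathbb P_g$ the sample mean in group $g$, compute
$$\hat\psi=\mathbb P_1\bar\phi\{w(\hat\beta)\}+\sum_g\mathbb P_g\big[a_g\{Z-e_g(\hat\beta)\}\big].\tag{5}$$

4. Bootstrap the main sample, refitting only $\beta$. Let $\hat U$ be the $1-\alpha/2$ quantile of the bootstrap distribution of (5), plus $\delta_n$. Let $\hat L$ be the negative of this limit computed for $-Y$.

The *default training rule* takes $\tilde w=w(\tilde\beta)$, where $\tilde\beta$ is the training-sample estimate. It divides $[-K_n,K_n]^d$ into at most $n^{1/3}$ congruent cubes whose side tends to zero, with the exterior as one more cell. In each cell, $\hat q$ is a constant pair minimizing the training-sample sum of $G\phi_q(\tilde w)$, with coordinates restricted to multiples of $1/K_n$ in $[-K_n,K_n]$.

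**Assumption 2 (Regularity).** There are finite constants $C$ and $M(t)$, not depending on $n$ or on the training sample, such that:

- $P(G=g)\ge1/C$, $EY^4\le C$, $|o_g|\le C$, and $Ee^{t\|X\|}\le M(t)$ for all $t>0$;
- the expected working log-likelihood has a maximizer $\beta^\circ$ with $\|\beta^\circ\|\le C$;
- with $e_g^\circ=e_g(\beta^\circ)$, the eigenvalues of $E_g[e_g^\circ(1-e_g^\circ)X_gX_g']$ are at least $1/C$.

We speak of the *logistic case* when $o_g=0$ and $e_g^\circ=e_g$. For fixed $P$, Assumption 2 then reduces to the regularity conditions of [2], with information matrices taken within groups, and it implies the moment conditions of Assumption 1.

Outside the logistic case there is a remainder. By (4), there is a cutoff $\hat c(O)$ such that

$$\bar\phi(t)\ge k(\hat c,t)\quad\text{for all }t>0,\qquad\text{with equality at }t=w.\tag{6}$$

Put $b_z=E_1[\rho(Y-\hat c)\mid X,Z=z]$ and define

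$$a_0^\dagger=\frac{dP_1}{dP_0}(X^A)\,E_1[b_1-b_0\mid X^A],\qquad a_1^\dagger=b_0\frac{1-e_0^\circ}{1-e_1^\circ}-b_1\frac{e_0^\circ}{e_1^\circ},$$

$$r_n=\sum_gE_g\big[\,|a_g-a_g^\dagger|\,|e_g^\circ-e_g|\,\big].$$

The density ratio is that of $X^A$, and expectations hold the training sample fixed.

**Theorem 2 (Validity and sharpness of the percentile bootstrap).** *Let Assumptions 1 and 2 hold.*

*(a) Suppose $r_n=o_P(\delta_n)$ for both limits, which is automatic in the logistic case. Then, for any training method,*

$$\limsup_{n\to\infty}P(\psi^-<\hat L)\le\frac\alpha2,\qquad\limsup_{n\to\infty}P(\psi^+>\hat U)\le\frac\alpha2 .$$

*This remains true if $P$ varies with $n$ while the constants of Assumption 2 stay fixed.*

*(b) In the logistic case with the default training rule, $\hat L\to\psi^-$ and $\hat U\to\psi^+$ in probability for every fixed $P$.*

*Both parts also hold for $\mu_{R_0}-\mu_g$ when $\mathbb P_gY$ is subtracted from (5). They therefore cover the disparity reduction and the residual disparity.*

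The proof is in Section A.3. The limit in (b) cannot be improved. By Theorem 1, any interval that is valid throughout the model must contain each point of $(\psi^-,\psi^+)$ with asymptotic probability at least $1-\alpha$.

Part (a) also permits flexible propensity estimates, entered as offsets. By the Cauchy–Schwarz inequality, it suffices that $a_g-a_g^\dagger$ and $e_g^\circ-e_g$ be $O_P(n^{-1/4-\epsilon})$ in $L^2(P_g)$ for some $\epsilon>0$.

### 3.3 Exact coverage and efficiency

Now fix $P$ in the logistic case and let $0\le Y\le1$. Write $R(q\mid x)=E_1[\phi_q(w)\mid X=x]$ for $q\in\mathbb R^2$. Lemma 1 in the Appendix shows that this function attains its minimum in $[0,1]^2$. We treat the upper limit, and the lower limit follows on using $1-Y$.

**Assumption 3 (Unique cutoff).** There is a measurable $c^*(O)$ with the following property. For $P_1$-almost every $x$ and every minimizer $q\in[0,1]^2$ of $R(\cdot\mid x)$, the only optimizer in (4) at $t=w$ is $c^*$, almost surely given $G=1,X=x$.

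Let $\ell$ be the influence function of $\hat\beta$, and let $\nabla$ denote the gradient in $\beta$ at $\beta^\circ$. Define

$$\phi^*=k(c^*,w),\qquad a^*=E_1[\phi^*\mid X,Z=0]-E_1[\phi^*\mid X,Z=1],$$

$$\lambda=E_1[\rho(Y-c^*)\nabla w-a^*\nabla e_1],\qquad \varphi=\frac{G\{\phi^*+a^*(Z-e_1)-\psi^+\}}{P(G=1)}+\lambda'\ell .$$

Set $\sigma^2=E\varphi^2$ and $\zeta=\Phi^{-1}(1-\alpha/2)$. Call an upper limit $\hat U'$ *uniformly valid* if $\limsup P(\mu_{R_0}>\hat U')\le\alpha/2$ along every sequence of laws in model (1) that lie in the logistic case and satisfy Assumptions 1 and 2 with common constants.

**Theorem 3 (Efficiency).** *In this setting, let Assumptions 1–3 hold and $\sigma>0$. Take $\hat q\in[0,1]^2$, $\tilde w=w(\tilde\beta)$ and $a_0=0$. Suppose that $E_1(a_1-a^*)^2=o_P(1)$ and*

$$E_1\bar\phi(w)-\psi^+=o_P(n^{-1/2}).\tag{7}$$

*Then $\sqrt n(\hat U-\psi^+)\Rightarrow N(\zeta\sigma,\sigma^2)$, so that $P(\psi^+>\hat U)\to\alpha/2$. Moreover, every uniformly valid $\hat U'$ based on all $n+m$ observations satisfies, for every $t\ge0$,*

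$$\limsup_{n\to\infty}P\{\sqrt n(\hat U'-\psi^+)\le t\}\le\lim_{n\to\infty}P\{\sqrt n(\hat U-\psi^+)\le t\}.$$

The proof is in Section A.4. Corollary 1 gives simple sufficient conditions for binary outcomes.

### 3.4 Comparison to quantile balancing

Shen et al. suggest the quantile balancing of [7] as a route to sharper bounds. Its analogue here imposes $E_1[W\mid X]=1$. This is only the sum of the two constraints in (2), and it corresponds to forcing $q_0=q_1$.

The loss can be arbitrarily large. Take no covariates, $e_0=e_1=1-\epsilon$ with $0<\epsilon\le1/(1+\Lambda)$, and let $Y$ be a fair coin independent of $(G,Z)$. All three population intervals are centered at $1/2$, with the following half-widths (Section A.5).

| Bounds | Half-width | $\Lambda=2,\ \epsilon=0.05$ |
|---|---|---|
| Shen et al. [2] | $(\Lambda^2-1)/\{2(\Lambda^2+1)\}$ | 0.30 |
| Quantile balancing | $(1-\Lambda^{-1})/2$ | 0.25 |
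| Identified set | $\epsilon(\Lambda-\Lambda^{-1})/2$ | 0.0375 |

For every fixed $\Lambda>1$, the ratio of either earlier width to the sharp width diverges as $\epsilon\to0$.

## 4 Application: Binary outcomes

Let $Y\in\{0,1\}$, and define $\bar\mu=E_1[wY]$ and $\Delta_z(X)=E_1[D_z(\Lambda^{2Y-1}w)\mid X]$.

**Corollary 1.** *Let Assumption 1 hold.*

*(a) The sharp upper bound is $\psi^+=\Lambda\bar\mu-E_1[(\Delta_0)_++(\Delta_1)_+]$.*

*(b) If $\Lambda>1$ and $0<\bar\mu<1$, then $[\psi^-,\psi^+]$ is a proper subset of the population interval of [2].*

*(c) Assumption 3 holds for all but countably many $\Lambda$.*

*(d) In the logistic case under Assumption 2, suppose that each of the events $\{0<|\Delta_z|\le t\}$ and $\{|w-\Lambda^{\pm1}|\le t\}$ has $P_1$-probability $O(t)$. If $\|\hat\Delta_z-\Delta_z\|_\infty=o_P(n^{-1/4})$, then $\hat q_z=1\{\hat\Delta_z>0\}$ and $\tilde w=w(\tilde\beta)$ satisfy (7).*

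In their analysis of the Adolescent Brain Cognitive Development Study, Shen et al. estimate $\bar\mu=0.411$ and $\mu_0=0.20$. Their bound on the residual disparity reaches zero at $\Lambda=1.68$. Since (3) implies $\psi^-\ge\bar\mu/\Lambda$, the sharp bound at these estimates cannot reach zero before $\Lambda=0.411/0.20>2.05$. This calculation uses published point estimates only. Evaluating Corollary 1(a) or the confidence interval would require the individual records, which we have not analyzed.

## 5 Discussion

Bounding a ratio of two unknown assignment probabilities leads to two transfer constraints, where inverse propensity weighting has one balance constraint per arm-specific mean. Once both are imposed, the percentile bootstrap attains the identified set under the conditions previously used to establish validity alone.

Sharpness is relative to model (1), in which $U$ may be allowable and may be distributed differently in the two groups. If $U$ is known to be non-allowable, then $e_0^*=e_0$. Our interval remains valid, because (2) still holds, but (1) then confines $e_1^*$ to a known interval and the narrower bounds of [9] apply. Our results are asymptotic and concern a fixed $\Lambda$. The finite-sample cost of sample splitting, and the extension to exposures with more than two levels, remain to be studied.

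## Appendix A: Proofs and Derivations

We use the following case of the minimax theorem [14]. Suppose a function on a product of two convex sets, one of them compact, is affine and continuous in each argument. Then supremum and infimum may be interchanged.

### A.1 Proof of Theorem 1

We show that (2) is necessary, then that it is sufficient up to endpoints, and finally that duality holds.

**Step 1: Necessity.** Direct calculation gives

$$E_1[Z(w^*-1)_+\mid X,U]=(e_0^*-e_1^*)_+=E_1[(1-Z)(1-w^*)_+\mid X,U].$$

The same calculation applies with the arms exchanged. Hence $w^*\in\mathcal W$. Taking $U$ constant shows that $w\in\mathcal W$.

**Step 2: A confounder in group 1.** Fix $W\in\mathcal W$ and $\epsilon\in(0,1]$, and condition on $G=1,X=x$. Let $p_z$ be the probability of arm $z$ and $w_z$ its observed weight. Mark each unit independently with probability $\epsilon$. Call a unit *pooled* if it is marked or has $W=1$. We give every unit a pair $(V_0,V_1)$.

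Let $s_z\ge\epsilon$ be the probability of being pooled within arm $z$. Give all pooled units the pair

$$V_z=1+\epsilon(w_z-1)/s_z,\qquad z=0,1.$$

If $s_z=\epsilon$, then $V_z=w_z$. Otherwise $W=1$ has positive probability in arm $z$, so $1\in[w_z/\Lambda,\Lambda w_z]$, and $V_z$ lies between $1$ and $w_z$. In both cases $V_z\in[w_z/\Lambda,\Lambda w_z]$. Moreover,

$$\sum_zp_zs_z(V_z-1)=\epsilon\sum_zp_z(w_z-1)=0.\tag{8}$$

For the other units, let $\nu_z(dv)=P_1(Z=z,\ W\in dv,\ \text{not pooled}\mid x)$. Set $V_Z=W$. Draw $V_{1-Z}$ from the law proportional to $|v-1|\,\nu_{1-Z}(dv)$, restricted to the side of $1$ opposite to $W$. By (2),

$$N:=\int(v-1)_+\,d\nu_1=\int(1-v)_+\,d\nu_0 .$$

If $N=0$, the region $\{v_1>1>v_0\}$ receives no mass. Otherwise, on that region,

$$P_1(Z=z,\ V_0\in dv_0,\ V_1\in dv_1,\ \text{not pooled}\mid x)=\frac{|v_{1-z}-1|}{N}\,\nu_0(dv_0)\nu_1(dv_1).\tag{9}$$

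The other constraint in (2) gives the same formula on $\{v_0>1>v_1\}$, with its own normalizing constant.

Let $U_1$ be the conditional probability of $Z=1$ given $X$, $V_0$, $V_1$ and the pooling indicator. By (8) and (9),

$$0<U_1<1,\qquad U_1V_1+(1-U_1)V_0=1 .$$

Put $U_0=U_1V_1$ and $U=(U_0,U_1)$. Then $0<U_0<1$ and $P_1(Z=1\mid X,U)=U_1$. For a unit in arm $z$, set $Y(z)=Y$ and draw $Y(1-z)$ independently from the law of $Y$ given $(G=1,X,U,Z=1-z)$. Ignorability given $(X,U)$ follows.

**Step 3: Extension to group 0.** Let $\kappa$ be the law of $U$ given $X^A$ in group 1, and let $\bar u$ be the mean of $U_0$ under $\kappa$. In group 0, draw $X^A$ from its observed law. With probability $\eta=e_0(1-e_0)$, draw $U$ from $\kappa$. Otherwise set

$$U_0=\frac{e_0-\eta\bar u}{1-\eta}\in(0,1),\qquad U_1=\tfrac12 .$$

Draw $Z\sim\text{Bernoulli}(U_0)$, draw $(X^N,Y)$ from its observed law given $(G=0,X^A,Z)$, and set $Y(0)=Y(1)=Y$. Since $E_0[U_0\mid X^A]=e_0$, this reproduces $P_0$. Absolute continuity holds because $\eta>0$. We now have $e_g^*=U_g$ and $w^*=V_Z$, so (1) holds.

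With $v_\epsilon=1+\epsilon(w-1)/s_Z\le1+w$, the resulting estimand is

$$(1-\epsilon)E_1[WY1\{W\ne1\}]+E_1\big[v_\epsilon Y\big(\epsilon+(1-\epsilon)1\{W=1\}\big)\big].$$

By dominated convergence this is continuous in $\epsilon$. It equals $E_1[wY]$ at $\epsilon=1$. It tends to $E_1[WY]$ as $\epsilon\to0$, because $v_\epsilon\to1$ almost surely on $\{W=1\}$. Together with Step 1, this shows that the identified set is an interval whose endpoints are the infimum and supremum of $E_1[WY]$ over $\mathcal W$.

**Step 4: Duality.** For $W\in\mathcal W$ and any $q$, (2) gives $E_1[WY]=E_1f_q(W)\le R(q)$.

The function $f_q$ is linear on each side of $1$. Its maximum over $[w/\Lambda,\Lambda w]$ is therefore attained at one of $v^{(1)}=w/\Lambda$, $v^{(2)}=\Lambda w$ and $v^{(3)}=\operatorname{median}(v^{(1)},1,v^{(2)})$. Let $\pi(O)$ range over probability vectors on these three points. The set of such $\pi$ is convex and weak-* compact in $L^\infty(P_1)^3$. The function $E_1\sum_j\pi_jf_q(v^{(j)})$ is affine and continuous in $\pi$, and also in $q$ for the supremum norm. Hence

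$$\inf_qR(q)=\max_\pi\inf_qE_1\sum_j\pi_jf_q(v^{(j)}).$$

The inner infimum equals $E_1[WY]$ if the randomized weight $W$ defined by $\pi$ satisfies (2), and it equals $-\infty$ otherwise. The left side is at least $E_1[wY]>-\infty$. So some $W\in\mathcal W$ attains it. ∎

### A.2 Properties of the dual score

If $q_Z\le q_{1-Z}$, then $f_q(v)$ is the maximum of $c+v(Y-c)$ over $c\in\{q_0,q_1\}$. Otherwise it is the minimum of that expression over $c\in[q_{1-Z},q_Z]$. The maximum of $c+v(Y-c)$ over $v\in[t/\Lambda,\Lambda t]$ is $k(c,t)$. Interchanging the optimizations proves (4). The stated minimizer follows because $k(\cdot,t)$ has slope $1-\Lambda t$ below $Y$ and slope $1-t/\Lambda$ above $Y$.

**Lemma 1.** *If $0\le Y\le1$, then $R(\cdot\mid x)$ attains its minimum over $\mathbb R^2$ in $[0,1]^2$, and $\psi^+=E_1\min_qR(q\mid X)$.*

*Proof.* Write

$$f_q(v)-Y=(v-1)_+(Y-q_Z)+(1-v)_+(q_{1-Z}-Y).$$

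Suppose $q_z>1$ and $w_z\le\Lambda$. Lowering $q_z$ to $1$ does not increase $f_q$ in arm $1-z$. In arm $z$ it affects only $v>1$ and leaves $f_q(v)\le Y=f_q(1)$ there. The value $v=1$ is feasible in arm $z$ whenever some $v>1$ is, so $\phi_q(w)$ does not increase. Symmetrically, if $q_z<0$ and $w_{1-z}\ge1/\Lambda$, raising $q_z$ to $0$ does not increase $\phi_q(w)$.

Two cases remain. If $q_z>1$ and $w_z>\Lambda$, then $w_{1-z}<1$, and the choice $v=w/\Lambda$ gives

$$R(q\mid x)\ge E_1[wY\mid x]/\Lambda+q_z(1-1/\Lambda)\ge R((1,1)\mid x).$$

If $q_z<0$ and $w_{1-z}<1/\Lambda$, then $w_z>1$, and the choice $v=\Lambda w$ gives

$$R(q\mid x)\ge\Lambda E_1[wY\mid x]-q_z(\Lambda-1)\ge R((0,0)\mid x).$$

Continuity in $q$ proves the first claim. A measurable choice of minimizer and (3) prove the second. ∎

### A.3 Proof of Theorem 2

We bound (5) from below by a smooth statistic, show that the bootstrap is valid for that statistic, and compare its target with $\psi^+$. It suffices to treat $\hat U$.

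Condition on the training sample. Steps 1–3 hold along any sequence of distributions and training samples satisfying the assumptions. Let $\mathbb Q$ be either the empirical measure $\mathbb P$ or its bootstrap version, and let $\beta(\mathbb Q)$ and $\hat\psi(\mathbb Q)$ be the estimates computed from it. Stochastic orders refer jointly to sampling and resampling. Undefined statistics, which occur with probability tending to zero, may be set to zero.

**Step 1: A smooth minorant.** Put

$$h(O;\beta)=G\,k\{\hat c,w(\beta)\}+a_G\{Z-e_G(\beta)\},$$

$$T(\mathbb Q)=\sum_g\mathbb Q_gh\{\cdot\,;\beta(\mathbb Q)\},\qquad\theta_n=\sum_gE_gh(O;\beta^\circ).$$

By (6), $\hat\psi(\mathbb Q)\ge T(\mathbb Q)$ in every resample. Summing over the two arms gives the identity

$$E_1[\rho(Y-\hat c)\{w(\beta^\circ)-w\}\mid X]=(b_1-b_0)(e_0^\circ-e_0)+a_1^\dagger(e_1^\circ-e_1).$$

The $b_z$ are integrable by Assumption 1 and the Cauchy–Schwarz inequality. Since $E_1\bar\phi(w)\ge R(\hat q)\ge\psi^+$, we obtain

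$$\theta_n=E_1\bar\phi(w)+\sum_gE_g[(a_g^\dagger-a_g)(e_g^\circ-e_g)]\ge\psi^+-r_n.\tag{10}$$

**Step 2: Linearization.** For $\|\beta-\beta^\circ\|\le1$, the function $h$ and its first two derivatives are bounded by $K_nF$, where $F=C'(1+|Y|)e^{C'\|X\|}$ for a constant $C'$. Hölder's inequality shows that $EF^3$ is bounded. For any square-integrable $u$,

$$E(\mathbb Qu-Eu)^2\le2Eu^2/n.\tag{11}$$

The working log-likelihood is concave. By (11), its gradient at $\beta^\circ$ is $O_P(n^{-1/2})$, and its Hessian there is within $O_P(n^{-1/2})$ of a uniformly negative definite matrix $-I$. Its third derivatives are bounded by $\mathbb Q\|X\|^3=O_P(1)$. Writing $\dot l$ for the score and $\ell=I^{-1}\dot l$, it follows that

$$\beta(\mathbb Q)-\beta^\circ=\mathbb Q\ell+O_P(1/n).$$

A second-order Taylor expansion and (11) then give

$$T(\mathbb Q)=\theta_n+\mathbb Q\varphi_n+O_P(K_n/n),\tag{12}$$

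where, with $h$ evaluated at $\beta^\circ$,

$$\varphi_n=\sum_g\frac{1\{G=g\}(h-E_gh)}{P(G=g)}+\Big(\sum_gE_g\nabla h\Big)'\ell .$$

We have $E\varphi_n=0$ and $E|\varphi_n|^3=O(K_n^3)$. By Markov's inequality, the remainder in (12) has the same order conditionally on the data, in probability.

**Step 3: Bootstrap quantiles.** Let $\sigma_n^2=E\varphi_n^2$, and let $\hat T$ be the $1-\alpha/2$ bootstrap quantile of $T$. By passing to subsequences, we need consider only two cases.

First suppose $\sigma_n\ge(\log n)^{-2}$. The von Bahr–Esseen inequality states that $E|\sum\xi_i|^p\le2\sum E|\xi_i|^p$ for independent centered $\xi_i$ and $1\le p\le2$. With $p=3/2$, it shows that the sample variance of $\varphi_n$ is

$$\sigma_n^2+O_P(K_n^2n^{-1/3})=\sigma_n^2\{1+o_P(1)\}.$$

The Berry–Esseen bounds for the sample mean and for the bootstrap mean are thus both $O_P(K_n^3\sigma_n^{-3}n^{-1/2})=o_P(1)$. Hence

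$$\hat T=\theta_n+\mathbb P\varphi_n+\frac{\sigma_n}{\sqrt n}\{\zeta+o_P(1)\},\qquad\frac{\sqrt n\,\mathbb P\varphi_n}{\sigma_n}\Rightarrow N(0,1).\tag{13}$$

If instead $\sigma_n<(\log n)^{-2}$, then (11) and (12) give $\hat T=\theta_n+o_P(\delta_n)$.

In both cases $\limsup P(\hat T+\delta_n/2<\theta_n)\le\alpha/2$. This holds along every sequence of training samples, so it also holds unconditionally. Finally, $\hat U\ge\hat T+\delta_n$, and (10) gives $\theta_n\ge\psi^+-\delta_n/2$ with probability tending to one. This proves (a).

**Step 4: Sharpness.** In the logistic case, $\theta_n=E_1\bar\phi(w)$. The functions $\bar\phi$, $k(\hat c,\cdot)$ and $\phi_q$ with $|q_z|\le K_n$ are all Lipschitz with constant $\Lambda(|Y|+K_n)$. The first two agree at $w$, so $\hat\psi(\mathbb Q)-T(\mathbb Q)=O_P(K_n/\sqrt n)$. Also $\bar\phi$ and $\phi_{\hat q}$ agree at $\tilde w$, so $\theta_n-R(\hat q)=O_P(K_n/\sqrt m)$. By Step 3,

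$$\hat U=R(\hat q)+o_P(1).$$

Let $\mathcal Q_n$ be the class of step functions searched by the default rule. Replacing $\tilde w$ by $w$ changes the training average by $O_P(K_n/\sqrt m)$, uniformly over $\mathcal Q_n$. There are $O(n^{1/3}K_n^4)$ combinations of a cell and a pair of grid values. The training average for each combination has standard deviation $O(K_n/\sqrt m)$. Summing these bounds, the training average of $G\phi_q(\tilde w)$ differs from $P(G=1)R(q)$ by

$$O_P(n^{1/3}K_n^5/\sqrt m)=o_P(1),$$

uniformly over $\mathcal Q_n$. Thus $R(\hat q)=\min_{\mathcal Q_n}R+o_P(1)$.

Because $E_1[w\mid X]=1$,

$$|R(q)-R(q')|\le(1+\Lambda)E_1\max_z|q_z-q_z'|.$$

Every bounded $q$ can be approximated in $L^1(P_1)$ by continuous functions of compact support. These can in turn be approximated uniformly by members of $\mathcal Q_n$ as $n\to\infty$. So $\min_{\mathcal Q_n}R\to\psi^+$ by (3), which proves (b).

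For $\mu_{R_0}-\mu_g$, subtract $1\{G=g\}Y$ from $h$ and repeat the argument. ∎

### A.4 Proof of Theorem 3

**Step 1: Stability of the cutoff.** Let $\mathcal C(q,t)$ be the set of optimizers in (4). It has a closed graph in $(q,t)$. Where $q_0\ne q_1$, this follows from continuity of $k$, since the case in (4) is locally constant. Where $q_0=q_1$, it follows because every optimizer lies between the two coordinates.

For $q\in[0,1]^2$, define

$$\omega(q,\epsilon)=\sup\big\{|c-c^*|:\ c\in\mathcal C(q,w(\beta)),\ \|\beta-\beta^\circ\|\le\epsilon\big\}\le1.$$

Suppose $R(q^j\mid x)\to\min_qR(q\mid x)$ and $\epsilon_j\to0$. Every subsequence of $q^j$ has a further subsequence converging to a minimizer. The closed graph and Assumption 3 therefore give

$$\omega(q^j,\epsilon_j)\to0\quad\text{in probability given }G=1,\ X=x.\tag{14}$$

By (4), $\phi_q(t)-\phi_q(w)$ lies between $\rho(Y-c)(t-w)$ and $\rho(Y-c')(t-w)$ for any $c\in\mathcal C(q,w)$ and $c'\in\mathcal C(q,t)$. So, for $t=w(\beta)$ with $\|\beta-\beta^\circ\|\le\epsilon$,

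$$|\phi_q(t)-\phi_q(w)-\rho(Y-c^*)(t-w)|\le\Lambda\,\omega(q,\epsilon)\,|t-w|.\tag{15}$$

**Step 2: The limit law.** Put $\omega_n=\omega(\hat q(X),n^{-1/4})$. By (7) and Lemma 1, the nonnegative function $R(\hat q(x)\mid x)-\min_qR(q\mid x)$ tends to zero in $L^1(P_1)$, in probability. Passing to almost surely convergent subsequences and applying (14) gives $E_1[F^2\omega_n]=o_P(1)$.

With probability tending to one, $\tilde\beta$ and $\beta(\mathbb Q)$ are within $n^{-1/4}$ of $\beta^\circ$. On that event $|\hat c-c^*|\le\omega_n$. Moreover, for $t=w\{\beta(\mathbb Q)\}$,

$$0\le\bar\phi(t)-k(\hat c,t)\le2\Lambda\omega_n|t-w|.$$

This follows from (15) in the first case of (4), and the difference is zero in the second. Consequently $\hat\psi(\mathbb Q)-T(\mathbb Q)=o_P(n^{-1/2})$.

The convergence of $\hat c$ and $a_1$ also gives $E(\varphi_n-\varphi)^2=o_P(1)$. By (7), (12) and (13),

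$$\sqrt n(\hat U-\psi^+)=\sqrt n\,\mathbb P\varphi+\zeta\sigma+o_P(1),$$

which proves the first assertion.

**Step 3: The derivative of the bound.** Take bounded functions $S_X(X)$ and $S_Y(X,Z,Y)$ with $E_1S_X=0$ and $E_1[S_Y\mid X,Z]=0$, and take a vector $\eta$. Define $P^s$ as follows. In group 1, multiply the density of $X$ by $1+sS_X$ and the conditional density of $Y$ by $1+sS_Y$. Replace $\beta^\circ$ by $\beta^\circ+s\eta$. Keep fixed the law of $G$ and, in group 0, the laws of $X^A$ and of $(X^N,Y)$ given $(X^A,Z)$.

For small $s$, these distributions satisfy Assumptions 1 and 2 with common constants. The path is differentiable in quadratic mean, with score $S=G(S_X+S_Y)+\eta'\dot l$.

Let $R_s(\cdot\mid x)$ be the conditional criterion under $P^s$, and let $q^s\in[0,1]^2$ minimize it. Uniformly on $[0,1]^2$, we have $|R_s(q\mid x)-R_0(q\mid x)|\le sC''e^{C''\|x\|}$ for small $s>0$. Hence (14) applies to $q^s$. Using (15), for both $q=q^s$ and $q=q^0$,

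$$\frac{R_s(q\mid x)-R_0(q\mid x)}{s}\to E_1\big[\phi^*S_Y+\eta'\{\rho(Y-c^*)\nabla w-a^*\nabla e_1\}\mid X=x\big]\qquad(s\downarrow0).$$

The three terms come from the outcome law, the weight and the arm probabilities. The difference quotient of the minimum lies between these two quotients. Lemma 1 and dominated convergence now yield

$$\lim_{s\downarrow0}\frac{\psi^+(P^s)-\psi^+(P)}{s}=E_1[\phi^*(S_X+S_Y)]+\lambda'\eta=E[\varphi S].\tag{16}$$

The last equality uses

$$\phi^*+a^*(Z-e_1)-\psi^+=\{\phi^*-E_1[\phi^*\mid X,Z]\}+\{E_1[\phi^*\mid X]-\psi^+\}.$$

This decomposition also shows that $\varphi$ is an $L^2(P)$ limit of scores $S$ of the above form.

**Step 4: Optimality.** Choose $S$ and $\tau>0$ with $\tau E[\varphi S]>t$. By (16) and Theorem 1, for large $n$ there is a law in model (1) with observed distribution $P^{\tau/\sqrt n}$ and $\mu_{R_0}>\psi^+(P)+t/\sqrt n$. By uniform validity, the event $\{\hat U'\le\psi^+(P)+t/\sqrt n\}$ has probability at most $\alpha/2+o(1)$ under that law.

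Since $m/n\to0$, the log-likelihood ratio of $P^{\tau/\sqrt n}$ to $P$ for the full sample converges under $P$ to $N(-v^2/2,v^2)$, where $v=\tau\|S\|_2$ [15, Theorem 7.2]. By the Neyman–Pearson lemma, the event has probability at most $\Phi(v-\zeta)+o(1)$ under $P$. Let $\tau\downarrow t/E[\varphi S]$, and then let $S\to\varphi$. The bound becomes $\Phi(t/\sigma-\zeta)$, which is the limit attained by $\hat U$ in Step 2. ∎

### A.5 Proof of Corollary 1

**(a)** For $q\in[0,1]^2$, the function $f_q$ is nondecreasing when $Y=1$ and nonincreasing when $Y=0$. Hence $\phi_q(w)=f_q(\Lambda^{2Y-1}w)$, and

$$R(q\mid x)=\Lambda E_1[wY\mid x]-q_0\Delta_0(x)-q_1\Delta_1(x).\tag{17}$$

Now apply Lemma 1.

**(b)** The population upper bound of [2] maximizes $E_1[WY]/E_1W$ over $w/\Lambda\le W\le\Lambda w$. It equals $c=\Lambda^2\bar\mu/(\Lambda^2\bar\mu+1-\bar\mu)\in(0,1)$, which satisfies

$$c=(1-c)R(0,0)+cR(1,1),\qquad R(0,0)=\Lambda\bar\mu,\quad R(1,1)=1-\frac{1-\bar\mu}{\Lambda}.$$

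Thus $\psi^+\le c$. The inequality is strict unless $R(0,0)=R(1,1)$, that is, unless $\bar\mu=1/(1+\Lambda)$. Applying this to $1-Y$, the lower bound improves strictly unless $1-\bar\mu=1/(1+\Lambda)$. For $\Lambda>1$, these two exceptions cannot both hold.

In the example of Section 3.4, we have $\bar\mu=1/2$, $\Delta_0\le0$, and $2\Delta_1=(1-\epsilon)(\Lambda-1)-\epsilon(1-\Lambda^{-1})\ge0$. The three upper bounds are $c$, $\min\{R(0,0),R(1,1)\}$ and $\Lambda/2-\Delta_1$, which gives the table.

**(c)** Call $\Lambda>1$ *exceptional* for $x$ if, for some $z$, either

- $w_z(x)\in\{\Lambda,1/\Lambda\}$, or
- $\Delta_z(x)=0$ although $D_z(\Lambda^{2Y-1}w)\ne0$ with positive conditional probability.

Values of the first kind cut $(1,\infty)$ into at most three intervals. On each, either $D_z(\Lambda^{2Y-1}w)=0$ almost surely given $x$, or $\Delta_z(x)=A\Lambda+B+B'/\Lambda$ with $(A,B')\ne(0,0)$. So each $x$ has at most 14 exceptional values, and only countably many $\Lambda$ are exceptional with positive probability.

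For any other $\Lambda$, the function $k(\cdot,w)$ is strictly monotone on $[0,1]$. The unique optimizer in (4) is then $q_z$, where $z$ is the index with $D_z(\Lambda^{2Y-1}w)\ne0$. By (17), this coordinate equals $1\{\Delta_z>0\}$ at every minimizer, almost surely. This is Assumption 3.

**(d)** We use the margin argument of [16]. An incorrect $\hat q_z$ costs $|\Delta_z|$ in (17), and it can occur only where $|\Delta_z|\le\|\hat\Delta_z-\Delta_z\|_\infty$. Therefore

$$R(\hat q)-\psi^+=O\Big(\sum_z\|\hat\Delta_z-\Delta_z\|_\infty^2\Big)=o_P(n^{-1/2}).$$

Next, $\bar\phi(w)-\phi_{\hat q}(w)\le2\Lambda|\tilde w-w|$, and the difference vanishes unless $w$ is within $|\tilde w-w|$ of $\Lambda$ or $1/\Lambda$. Splitting according to whether $|\tilde w-w|\le t$ gives

$$E_1\bar\phi(w)-R(\hat q)=O\big(t^2+E_1(\tilde w-w)^2/t\big).$$

Since $E_1(\tilde w-w)^2=O_P(1/m)$, the choice $t=m^{-1/3}$ makes this $O_P(m^{-2/3})=o_P(n^{-1/2})$. Adding the two bounds proves (7). ∎
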